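# Fusion Rules at Finite Width in Neural Network Field Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many fusion channels a finite neural network has. For the Fourier–Berezin fermions that realize $SU(N)_K\times SU(K)_N$, the channel number is the rank of a charged correlator between its row and column indices. In the continuum it is the Verlinde number. We prove that almost every sample of every width has exactly this rank for up to five insertions, and that this fails at six. For $2n$ elementary fields at generic positions and width at least $n$, the rank is instead the number of classical invariants, both before and after ensemble averaging. We determine the rate at which the largest extra channel disappears. We also prove a converse to level–rank duality: among nondegenerate kernels, the Verlinde formula characterizes the Cauchy kernel.

## 1 Introduction

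Fusion rules are among the most rigid data of a rational conformal field theory. In a Wess–Zumino–Witten (WZW) model, the level excludes some of the channels allowed by the global symmetry, and the Verlinde formula counts those that remain [1, 2]. This count is an integer, so an approximation of the theory cannot change it by a small amount. For neural realizations of WZW models it raises a basic question: does a finite network obey the fusion rules of the theory it approximates, and if not, how many channels does it have?

Neural Network Field Theory (NNFT) represents correlation functions as averages over network parameters [3–5]. Capuozzo, Robinson and Suzzoni recently realized the level–rank pair $\widehat{\mathfrak{su}}(N)_K\oplus\widehat{\mathfrak{su}}(K)_N$ on an $N\times K$ array of Fourier–Berezin fermions [6]. They calculated finite-width corrections to the currents and proved that pointwise readouts at finite regulator cannot be nonconstant holomorphic blocks. Fusion coefficients enter their experiments as external data. Other results on finite width bound the approximation error [7] or obstruct the Osterwalder–Schrader axioms [8, 9]. None of them determines a channel count, which is unchanged when the fields are rescaled or the insertion points are displaced.

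The array of fermions gives an intrinsic definition of this count. A correlator of charged readouts has row indices and column indices, and we take its rank as a matrix between the two. For the continuum kernel $1/(y-z)$, this rank is the Verlinde number. That statement is the level–rank theorem of Nakanishi and Tsuchiya [10], proved geometrically by Oudompheng [11] following [12, 13]. A finite network replaces the Cauchy kernel by a random one. To our knowledge, the rank has not been studied for such general kernels.

Several of our tools have antecedents. Entrywise inverses detect Cauchy matrices in coding theory [14] and appear in variants of Castelnuovo's lemma [15]. The associated six-point condition belongs to the equations for points on a rational normal curve [16], and such curves are related to conformal blocks in [17]. Sturmfels and Xu connect the Verlinde formula to initial monomials by degenerating the insertion points [18]. We also use initial monomials, with the kernel held fixed and arbitrary. The permutation description of classical invariants is developed in [19].

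**Summary of contributions.** We obtain four results, for $N,K\ge2$.

- **Exact duality for single samples.** If at most two insertions carry one sign of charge, almost every sample of any width has the Verlinde rank. This covers all correlators with at most five charged insertions. Every fusion coefficient is the rank of a correlator of one neuron (Theorem 3.1, Corollary 3.2).
- **A converse to level–rank duality.** A six-point correlator has the Verlinde rank only when the kernel is of Cauchy type, and almost every sample fails this test. For a family of $SU(2)_K$ correlators with arbitrarily many insertions, the Verlinde number is the minimum rank over all kernels with nonzero minors (Theorems 3.3 and 3.5).
- **Loss of the level.** Let $N\le K$ and let the width be at least $n$. At almost all positions, the $2n$-point function of elementary fields has as many channels as there are classical $SU(N)$ invariants. This holds for almost every sample and for the ensemble average (Theorem 4.1).
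- **Recovery of the Verlinde number.** When kernel fluctuations have size $\delta$, the largest extra channel has amplitude of exact order $\delta^{\max(1,N+K-n)}$ (Theorem 5.2).

**For physics readers.** A free-fermion correlator is a sum of products of row and column conformal blocks. Affine null vectors make this sum shorter than global symmetry requires. With few insertions, a neural kernel only moves the insertion points, and the null-vector relations persist. With six insertions the kernel has more moduli than the punctured sphere. For elementary fields, all the null-vector relations of the smaller group are then lost. In $SU(2)_3$, the Fibonacci count $1,2,5,13,34,89,\dots$ becomes the Catalan count $1,2,5,14,42,132,\dots$.

**For machine learning readers.** The quantity we study is the rank of a flattened output tensor. It tests a structural property of a network without reference values. An untrained network of width one passes every such test with at most five inputs. A network of arbitrarily large finite width fails a test with six. Increasing the width while removing the regulator opens a gap in the singular values, and the continuum integer is the position of that gap.

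Section 2 defines the channel number and states the continuum theorem. Section 3 treats exact duality and its converse. Section 4 calculates the channel number of elementary correlators, Section 5 studies its continuum limit, and Section 6 discusses open questions. The probabilistic and asymptotic estimates are proved in the appendices.

## 2 Neural fermions and their channel numbers

We first recall the architecture and its charged readouts, and then fix the continuum reference.

### 2.1 Fourier–Berezin fields and charged readouts

The network of [6] has $L$ independent frequencies $W_k=p_ke^{i\varphi_k}$, each with law
$$Z^{-1}e^{-\epsilon p}p^{2\alpha-1}\,dp\,\frac{d\varphi}{2\pi},\qquad p_-<p<p_+ .$$
Unless stated otherwise, $0<p_-<p_+<\infty$, $\epsilon>0$ and $\alpha\in\mathbb R$. The outputs $\widetilde\psi_{jc}$ and $\psi_{jc}$ transform in $E=\mathbb C^N\otimes\mathbb C^K$ and in $E^*$. A *sample* is a choice of frequencies.

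For each sample, Berezin integration obeys the fermionic Wick rule. Its only nonzero contraction is $\langle\psi_{jc}(y)\widetilde\psi_{j'c'}(z)\rangle=\delta_{jj'}\delta_{cc'}S(y,z)$, where
$$S(y,z)=\frac1L\sum_{k=1}^Ls_{W_k}(y-z),\qquad s_W(d)=2Zp^{-2\alpha}W\sin\vartheta_W(d),\tag{2.1}$$
and $\vartheta_W(d)=Wd+\bar W\bar d$. The mean kernel is
$$\mathbb E\,s_W(d)=\frac{2|d|}{d}\int_{p_-}^{p_+}e^{-\epsilon p}J_1(2p|d|)\,dp,\tag{2.2}$$
which tends to $1/d$ as the regulator is removed.

A charged readout is a product of fields of one species at one point. Skew Howe duality resolves these products as
$$\Lambda E=\bigoplus_\lambda\mathbb S_\lambda\mathbb C^N\otimes\mathbb S_{\lambda^T}\mathbb C^K,$$
where $\lambda$ has at most $N$ rows and $K$ columns and $\mathbb S_\lambda$ is the Schur functor.

Place positive-charge readouts of types $\lambda_1,\dots,\lambda_m$ at $z_1,\dots,z_m$. Place negative-charge readouts, called *probes*, of types $\mu_1,\dots,\mu_q$ at $y_1,\dots,y_q$. All points are distinct, and $\sum|\lambda_i|=\sum|\mu_a|$. The correlator of a sample depends only on the $q\times m$ matrix $S_{ai}=S(y_a,z_i)$. Up to a fixed ordering sign, it is the multilinear extension of
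$$T(S)=\det\big[S_{a(r)\,i(s)}\,\phi_r(v_s)\big]_{r,s}.\tag{2.3}$$
Here the $r$th field $\psi$ sits at $y_{a(r)}$ with channel vector $\phi_r\in E^*$, and the $s$th field $\widetilde\psi$ sits at $z_{i(s)}$ with channel vector $v_s\in E$.

Formula (2.3) makes sense for any matrix $S$. It defines a bilinear form between the row space and the column space,
$$\mathcal R=\bigotimes_a(\mathbb S_{\mu_a}\mathbb C^N)^*\otimes\bigotimes_i\mathbb S_{\lambda_i}\mathbb C^N,\qquad 
\mathcal C=\bigotimes_a(\mathbb S_{\mu_a^T}\mathbb C^K)^*\otimes\bigotimes_i\mathbb S_{\lambda_i^T}\mathbb C^K .$$
We call its rank $r(S)$ the **channel number**. It is the least number of products of a row tensor and a column tensor that sum to the correlator. Since $T(S)$ is invariant under $SU(N)\times SU(K)$, the channel number is at most the number of invariants in either space.

### 2.2 The continuum reference

Write $x_1,\dots,x_{q+m}$ for all the insertion points. Let $\mathsf E=\sum_lx_l\,\mathsf e^{(l)}$ act on $\mathcal R$, where $\mathsf e^{(l)}$ is a highest-root generator of $\mathfrak{sl}_N$ acting at $x_l$. Define $\widetilde{\mathsf E}$ on $\mathcal C$ in the same way. Let $V$ be the $SU(N)_K$ Verlinde number of the representations in $\mathcal R$. We use the following published result.

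**Theorem 2.1 (Level–rank duality [10, 11]).** *For $C_{ai}=1/(y_a-z_i)$, the form $T(C)$ descends to a perfect pairing between the spaces of covacua*
$$\mathcal R/(\mathfrak{sl}_N\mathcal R+\mathsf E^{K+1}\mathcal R)\qquad\text{and}\qquad\mathcal C/(\mathfrak{sl}_K\mathcal C+\widetilde{\mathsf E}^{N+1}\mathcal C).\tag{2.4}$$
*In particular, $r(C)=V$.*

The presentation (2.4) of the covacua, which are dual to conformal blocks, is from [20, 21]. In [11] the pairing is a determinant of cohomology on parabolic bundles. Assign to each probe the complement of its diagram in the $N\times K$ rectangle, and use the Lagrange basis at the $z_i$. On trivial bundles that determinant is then (2.3) evaluated on highest-weight vectors, up to a nonzero factor.

### 2.3 Kernels of Cauchy type

We call $S$ *nondegenerate* if its entries and its $2\times2$ minors are nonzero. We call it *of Cauchy type* if
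$$S_{ai}=\frac{g_ah_i}{\eta_a-\zeta_i}$$
for nonzero $g_a,h_i$ and distinct points $\eta_a,\zeta_i$. In that case $T(S)$ is $\prod g_a^{|\mu_a|}\prod h_i^{|\lambda_i|}$ times the continuum correlator at $(\eta,\zeta)$, so $r(S)=V$.

Throughout, $R_{ai}=1/S_{ai}$ denotes the entrywise inverse. The following criterion is standard [14].

**Lemma 2.2.** *A nondegenerate $S$ is of Cauchy type if and only if $\operatorname{rank}R\le2$.*

*Proof.* Necessity is clear, as is sufficiency when $S$ has one row or one column. Otherwise write $R_{ai}=\det(\beta_a,\gamma_i)$ with $\beta_a,\gamma_i\in\mathbb C^2$. The $2\times2$ minors of $R$ are $\det(\beta_a,\beta_b)\det(\gamma_i,\gamma_j)$, and they vanish only when those of $S$ do. Hence no two of the $q+m$ vectors are proportional. After a generic $SL_2$ transformation they take the form $\beta_a=g_a^{-1}(\eta_a,1)$ and $\gamma_i=h_i^{-1}(\zeta_i,1)$. $\square$

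The properties of sampled kernels that we need are proved in Appendix A.

**Lemma 2.3.** *(a) For any $L\ge1$ and any distinct points, $S$ is almost surely nondegenerate, and every $3\times3$ minor of $R$ is almost surely nonzero.*

*(b) Let $L\ge q$ and let $P$ be a nonzero homogeneous polynomial on $q\times m$ matrices. For almost every sample, $P(S)\ne0$ at almost every configuration of points.*

## 3 Exact duality and its converse

We now locate the point at which a finite network departs from the Verlinde formula.

### 3.1 Correlators with two probes

**Theorem 3.1.** *Let $\min(q,m)\le2$. For any readouts, any distinct points and any width $L\ge1$, the correlator $T(S)$ is almost surely a nonzero multiple of the continuum correlator at distinct, sample-dependent points. It pairs the covacua at those points perfectly, and $r(S)=V$.*

*Proof.* By Lemma 2.3(a), $S$ is almost surely nondegenerate. The matrix $R$ has at most two rows or at most two columns, so $S$ is of Cauchy type by Lemma 2.2. Now apply Theorem 2.1. $\square$

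For $q=2$, the displaced points are $\eta_1=\infty$, $\eta_2=0$ and $\zeta_i=S_{1i}/S_{2i}$, up to a Möbius transformation.

As an example, take $(N,K)=(2,3)$, two of the charge-six singlet probes of [6], and twelve elementary fields. The row and column spaces contain $132$ and $462$ invariants. Almost every sample nevertheless has rank exactly $89$, the $SU(2)_3$ Verlinde number.

**Corollary 3.2.** *Every nonzero $SU(N)_K$ fusion coefficient is almost surely the channel number of a correlator with at most five insertions at width $L=1$.*

*Proof.* Write the coefficient as the Verlinde number of three diagrams with fewer than $N$ rows and at most $K$ columns. Such a diagram and the diagram of its dual representation have at most $NK$ boxes together. Dualizing all three leaves the Verlinde number unchanged, so we may assume their total size is at most $3NK/2$.

This size is divisible by $N$, so it equals $N(c_1+c_2)$ with $0\le c_a\le K$. Choose probes with rectangular diagrams $\mu_a=(c_a^N)$. They are $SU(N)$ singlets and do not change the Verlinde number. Theorem 3.1 applies. $\square$

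### 3.2 A six-point obstruction

Take $q=m=3$ and
$$\lambda_1=\mu_1=(K),\qquad\lambda_2=\mu_2=(1^N),\qquad\lambda_3=\mu_3=(1).\tag{3.1}$$
For $SU(N)_K$ these are a simple current, a singlet and the fundamental representation. Hence $V=1$.

**Theorem 3.3.** *For the readouts (3.1) and nondegenerate $S$, we have $r(S)=1$ if $\det R=0$ and $r(S)\ge2$ otherwise. At every finite width and any six distinct points, the Verlinde formula therefore fails almost surely.*

*Proof.* If $\det R=0$, apply Lemma 2.2 and Theorem 2.1.

For the converse, insert $\prod_c\widetilde\psi_{1c}$ at $z_1$, $\prod_j\widetilde\psi_{j1}$ at $z_2$ and $\widetilde\psi_{jc}$ at $z_3$, with the dual readouts at $y_1,y_2,y_3$. As $j$ and $c$ range over $\{1,2\}$, these correlators form a $2\times2$ submatrix $M$ of $T(S)$.

The Wick determinant factorizes over the $NK$ components of the array. Writing $\Delta_I$ for the principal minors of $S$, we find
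$$M=\Delta_1^{K-2}\Delta_2^{N-2}
\begin{pmatrix}\Delta_{123}\Delta_1\Delta_2&\Delta_{12}\Delta_{13}\Delta_2\\ \Delta_{12}\Delta_{23}\Delta_1&\Delta_{12}\Delta_1\Delta_2\Delta_3\end{pmatrix}.$$
Thus $\det M$ is a nonzero multiple of
$$\Delta_{123}\Delta_1\Delta_2\Delta_3-\Delta_{12}\Delta_{13}\Delta_{23}=\Big(\prod_{a,i}S_{ai}\Big)\det R.\tag{3.2}$$
To check (3.2), rescale the rows so that $S_{aa}=1$. Put $t_{ab}=S_{ab}S_{ba}$. Both sides then equal
$$S_{12}S_{23}S_{31}+S_{13}S_{32}S_{21}-t_{12}t_{13}-t_{12}t_{23}-t_{13}t_{23}+t_{12}t_{13}t_{23}.$$
The last assertion follows from Lemma 2.3(a). $\square$

**Corollary 3.4.** *A nondegenerate matrix $S$ satisfies $r(S)=V$ for all charged readouts if and only if it is of Cauchy type.*

*Proof.* If $S$ is not of Cauchy type, some $3\times3$ minor of $R$ is nonzero. Use (3.1) at the corresponding points and empty diagrams elsewhere. $\square$

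Training the features cannot remove this obstruction. Any kernel $\sum_{k=1}^Hf_k(y)f'_k(z)$ has rank at most $H$, whereas square Cauchy matrices are invertible. Every nondegenerate evaluation of such a kernel on $H+1$ probes and $H+1$ insertions therefore contains a six-point violation.

### 3.3 The Verlinde number as a minimum

In Theorem 3.3, leaving the Cauchy locus can only add channels. For $N=2$ we prove the same property with arbitrarily many insertions. Take $2q$ elementary fields and $q$ probes of type $(1,1)$, which are row singlets. The $SU(2)_K$ fusion rules show that $V$ is the number of Dyck paths of length $2q$ and height at most $K$.

**Theorem 3.5.** *For these readouts, suppose that all minors of $S$ are nonzero. Then $r(S)\ge V$. If $q>K\ge3$, equality holds if and only if $S$ is of Cauchy type.*

*Proof.* We construct row tensors in the image of $T(S)$ and count their leading monomials.

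*Products of determinants.* Assign each probe and each insertion a column $c$. Insert $\psi_{1c}\psi_{2c}$ at the probes and $u_i\widetilde\psi_{1c}+\widetilde\psi_{2c}$ at $z_i$. Suppose column $c$ receives a set $Q_c$ of probes and a set $B_c$ of insertions, with $|B_c|=2|Q_c|$. The correlator is then $\pm\prod_c\theta_{B_c,Q_c}(u)$, where
$$\theta_{B,Q}(u)=\det\begin{pmatrix}S_{ai}u_i\\S_{ai}\end{pmatrix}_{a\in Q,\,i\in B}
=\sum_{I\subset B,\ |I|=|Q|}\pm\det S_{Q,I}\,\det S_{Q,B\setminus I}\prod_{i\in I}u_i .$$
The span of these products has dimension at most $r(S)$.

Order monomials lexicographically with $u_1>u_2>\cdots$. Encode a squarefree monomial by a word with $\mathsf U$ in position $i$ if $u_i$ occurs, and $\mathsf D$ otherwise. No minor vanishes, so the leading word of $\theta_{B,Q}$ on the positions in $B$ is the *pyramid* $\mathsf U^{|Q|}\mathsf D^{|Q|}$. Every shuffle of at most $K$ pyramids with total length $2q$ is therefore a leading word.

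*The lower bound.* The number $V$ also counts plane rooted trees with $q$ edges and height at most $K$. We use their breadth-first code; a closely related count appears in [22]. Visit the vertices in breadth-first order. At each vertex write $\mathsf D$, omitting it at the root, and then one $\mathsf U$ for each child.

This word determines the tree. Each nonroot vertex contributes one $\mathsf U$ and one $\mathsf D$. The letters $\mathsf U$ belonging to vertices of a given depth all precede their letters $\mathsf D$. The word is thus a shuffle of at most $K$ pyramids, one for each depth. We obtain $V$ distinct leading words, so $r(S)\ge V$.

*The equality case.* Kernels of Cauchy type give equality. Suppose that $S$ is not of Cauchy type. By Lemma 2.2, we may assume that rows $1,2,3$ of $R$ are independent. We claim that for some four-element set $B$, the polynomials $\theta_{B,12}$, $\theta_{B,13}$ and $\theta_{B,23}$ are not all proportional.

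Assume the contrary. The substitution $u_i=S_{3i}/S_{1i}$ annihilates every $\theta_{B,13}$, and hence every $\theta_{B,12}$. The four rows $S_{3i}$, $S_{2i}S_{3i}/S_{1i}$, $S_{1i}$, $S_{2i}$ are then linearly dependent. Multiplying by $S_{1i}$ shows that the points $[S_{1i}:S_{2i}:S_{3i}]$ lie on a conic whose equation contains neither $X_2^2$ nor $X_3^2$.

Exchanging $1$ and $2$ gives a conic whose equation contains neither $X_1^2$ nor $X_3^2$. There are at least five points and no three are collinear, so the conics coincide. Their equation involves only $X_2X_3$, $X_1X_3$ and $X_1X_2$. Dividing it by $X_1X_2X_3$ gives a relation among the three rows of $R$. This contradiction proves the claim.

Relabel the insertions so that $B=\{1,2,3,4\}$; the lower bound holds for any labeling. Four doublets have a two-dimensional space of invariants, so the three polynomials span it. In particular, their span contains $(u_1-u_2)(u_3-u_4)$.

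Assign $B$ and two of the probes $1,2,3$ to column $1$. Assign $\{5,6\}$ and the third probe to column $2$. That column contributes a nonzero multiple of $u_5-u_6$, whichever probe is used. Assign consecutive pairs of insertions to columns $3,\dots,K-1$ and the last $2(q-K)$ insertions to column $K$, with a fixed distribution of the other probes. A linear combination of the three resulting products has leading word
$$(\mathsf{UD})^K\,\mathsf U^{q-K}\mathsf D^{q-K}.$$
As a path, this word returns to height zero $K+1$ times. In a shuffle of pyramids, each return to zero is the last letter of a pyramid. The word is therefore not a shuffle of at most $K$ pyramids, and $r(S)\ge V+1$. $\square$

## 4 Elementary correlators and the loss of the level

Section 3 shows that a finite network has extra channels. We now count them for the $2n$-point function of the network outputs. Thus $q=m=n$ and every diagram is a single box. By symmetry we assume $N\le K$ from here on.

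### 4.1 A weighted pairing on permutations

For $x\in\mathcal R$ and $\sigma\in\mathfrak S_n$, let $f_x(\sigma)$ be the complete contraction that joins probe $a$ to insertion $\sigma(a)$. Schur–Weyl duality identifies the space of these functions as
$$F_N=\bigoplus_{\nu\vdash n,\ \ell(\nu)\le N}M_\nu\subset\mathbb C^{\mathfrak S_n}.$$
Here $\ell(\nu)$ is the number of rows of $\nu$, and $M_\nu$ is the span of the matrix coefficients of the corresponding irreducible representation. The dimension $A_n=\dim F_N$ is the number of classical $SU(N)$ invariants. It also counts permutations with no increasing subsequence longer than $N$ [19].

The column space similarly gives $F_K\supset F_N$. By (2.3), the channel number is the rank of
$$\langle f,g\rangle_w=\sum_{\sigma}\operatorname{sgn}(\sigma)\,w(\sigma)f(\sigma)g(\sigma),\qquad f\in F_N,\ g\in F_K,\tag{4.1}$$
with $w(\sigma)=S^\sigma:=\prod_aS_{a\sigma(a)}$. The ensemble correlator $\mathbb E\,T(S)$ has the same form with $w(\sigma)=\mathbb E\,S^\sigma$. We write $V_n$ for the Verlinde number of this correlator.

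### 4.2 The channel number at finite width

**Theorem 4.1.** *Let $N\le K$.*

*(a) On a dense Zariski-open set of matrices $S$, we have $r(S)=A_n$.*

*(b) If $L\ge n$, then for almost every sample, $r(S)=A_n$ at almost every configuration of points.*

*(c) If $L\ge n$, the ensemble correlator has rank $A_n$ at almost every configuration. The same holds at infinite width and fixed regulator.*

The rank never exceeds $A_n$. Let $D(w)$ be the Gram determinant of (4.1) restricted to $F_N\times F_N$, in a fixed basis. It is a homogeneous polynomial in the weights, and it suffices to show that it is nonzero. The fermionic signs rule out a positivity argument, so we separate the sizes of the weights.

**Lemma 4.2.** *Let nonzero weights $w_t(\sigma)$ depend on $t$. Suppose the permutations can be ordered so that the ratio of each weight to the preceding one tends to zero as $t\to\infty$. Then $D(w_t)\ne0$ for large $t$.*

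*Proof.* Gaussian elimination gives a basis $f_k$ of $F_N$ whose first nonzero values equal one and occur at distinct permutations $\sigma_1\prec\sigma_2\prec\cdots$. In this basis the Gram matrix satisfies
$$G_{kk}=\operatorname{sgn}(\sigma_k)w_t(\sigma_k)(1+o(1)),\qquad G_{kl}=G_{lk}=O(|w_t(\sigma_l)|)\quad(k<l).$$
Divide row $k$ and column $k$ by $|w_t(\sigma_k)|^{1/2}$. The off-diagonal entries tend to zero, and the moduli of the diagonal entries tend to one. $\square$

*Proof of Theorem 4.1.* For (a), take $S_{ai}=t^{c_{ai}}$, where the $c_{ai}$ are distinct powers of two. The exponents $\sum_ac_{a\sigma(a)}$ are distinct, so Lemma 4.2 applies. Hence $D$ is a nonzero homogeneous polynomial in $S$. Lemma 2.3(b) then gives (b).

For (c), choose distinct points with two properties:

1. The vectors $y_a-z_i$ and $y_b-z_j$ are not parallel when $a\ne b$ and $i\ne j$.
2. The $n!$ matching lengths $\rho(\sigma)=\sum_a|y_a-z_{\sigma(a)}|$ are distinct.

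Almost every configuration has both. For the second, note that $\rho(\sigma)-\rho(\sigma')$ is real analytic on the connected space of configurations. It is negative when each $y_a$ is close to $z_{\sigma(a)}$, so it does not vanish identically.

Dilate all points by a real factor $\tau$. The frequency support is compact, so the averaged weights $w(\sigma;\tau)$ extend to entire functions of $\tau$. Proposition B.1 gives
$$\log|w(\sigma;it)|=2p_+\rho(\sigma)\,t+o(t),\qquad t\to+\infty.\tag{4.2}$$
By Lemma 4.2, $D(w(\cdot\,;\tau))$ is nonzero for large imaginary $\tau$. It is therefore nonzero for some real $\tau$. As a real-analytic function of the points, $D$ then vanishes only on a set of measure zero. $\square$

The answer $A_n$ does not depend on the level $K\ge N$. Its excess over the Verlinde number is exponential, since the standard growth rates are
$$A_n^{1/2n}\to N,\qquad V_n^{1/2n}\to\frac{\sin\frac{\pi N}{N+K}}{\sin\frac{\pi}{N+K}}<N .$$
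Thus the ordinary dimension of the fundamental representation replaces its quantum dimension. For the pair $SU(2)_3$ and $SU(3)_2$ studied in [6], the counts are:

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| continuum, $V_n$ | 1 | 2 | 5 | 13 | 34 | 89 | 233 |
| network, $A_n$ | 1 | 2 | 5 | 14 | 42 | 132 | 429 |

## 5 Recovery of the Verlinde number

The rank does not converge to its continuum value, although the correlator does. We therefore study the singular values $\varsigma_1\ge\varsigma_2\ge\cdots$ of the elementary correlator, using the standard Hermitian structures on $\mathcal R$ and $\mathcal C$.

### 5.1 Equations for the first extra channels

For a matrix $M$, let $I_k(M)$ be the ideal generated by its $k\times k$ minors. We work over the ring of Laurent polynomials in the entries of $S$.

**Proposition 5.1.** *Let $K<n<N+K$. Then*
$$I_{V_n}(T)=(1),\qquad I_{V_n+1}(T)=I_{N+K+2-n}(R).\tag{5.1}$$
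*Hence every $S$ with nonzero entries has $r(S)\ge V_n$, with equality if and only if $\operatorname{rank}R\le N+K+1-n$.*

*Proof.* No partition of $n$ has both more than $N$ rows and more than $K$ columns. Thus $H=\mathbb C^{\mathfrak S_n}$ splits as
$$H=H_{\rm box}\oplus H_{\rm wide}\oplus H_{\rm tall}.$$
The summands collect the $M_\nu$ for which $\nu$ fits in the $N\times K$ rectangle, has more than $K$ columns, or has more than $N$ rows. They are orthogonal for the form $\sum_\sigma f(\sigma)g(\sigma)$. Moreover,
$$F_N=H_{\rm box}\oplus H_{\rm wide},\qquad\operatorname{sgn}\cdot F_K=H_{\rm box}\oplus H_{\rm tall}.$$

Extend scalars to the Laurent ring, and let $\mathcal S$ be multiplication by $S^\sigma$. This operator is invertible, with inverse given by multiplication by $R^\sigma$. The form (4.1) represents the map $F_N\to H/H_{\rm wide}$ induced by $\mathcal S$. Its cokernel is
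$$H/(\mathcal SF_N+H_{\rm wide})\cong H/(F_N+\mathcal S^{-1}H_{\rm wide}).$$
The right side is the cokernel of the map $T':H_{\rm wide}\to H/F_N$ induced by $\mathcal S^{-1}$.

The ranks of the two targets differ by $b=\dim H_{\rm box}$. Fitting ideals depend only on the cokernel [23, §20.2], so
$$I_b(T)=(1),\qquad I_{b+1}(T)=I_1(T').$$

It remains to identify the entries of $T'$. They are the sums $\sum_\sigma R^\sigma g(\sigma)h(\sigma)$ with $g\in H_{\rm wide}$ and $h\in H_{\rm tall}$. By Young's rule, $\bigoplus_{\nu_1\ge n-k}M_\nu$ is spanned by the indicator functions that prescribe $k$ values of $\sigma$. We may therefore take $g$ to prescribe $n-K-1$ values, and $\operatorname{sgn}\cdot h$ to prescribe $n-N-1$ values.

If the two prescriptions conflict, the sum is zero. Otherwise it is a signed monomial times the complementary minor of $R$, whose size is at least $N+K+2-n$. Disjoint prescriptions produce every minor of exactly that size. Hence $I_1(T')=I_{N+K+2-n}(R)$.

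Since $N+K+2-n\ge3$, this ideal vanishes at a Cauchy matrix. There the rank is $b$, so $b=V_n$ by Theorem 2.1. $\square$

At $n=N+K-1$, the condition for equality is $\operatorname{rank}R\le2$. For every $N$ and $K$, a single elementary correlator therefore singles out the kernels of Cauchy type as its nondegenerate rank minimizers.

### 5.2 The gap in the singular values

We follow the ultraviolet path of [6], with $p_-=0$, $p_+=\infty$ and $0<\alpha<1$. We take the joint limit
$$\delta:=\frac1{\epsilon\sqrt L}\to0,\qquad\epsilon^2\sqrt L\to\omega\in[0,\infty).\tag{5.2}$$
The pointwise sampling fluctuations of $S$ have size $\delta$. The second condition keeps the regulator bias, which has size $\epsilon$, at most comparable to them.

**Theorem 5.2.** *Let $2\le N\le K<n$ and $e=\max(1,N+K-n)$. For almost every configuration of points, the following hold in the limit (5.2).*

*(a) The singular values $\varsigma_1,\dots,\varsigma_{V_n}$ converge in probability to positive constants.*

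*(b) The ratio $\varsigma_{V_n+1}/\delta^{\,e}$ converges in distribution to an almost surely positive, finite random variable.*

*Proof.* Write $S=C+X$. In singular-vector bases of $T(C)$, the matrix $T(S)$ has an invertible upper block of size $V_n$, and its other blocks are $O(|X|)$. Let $\Sigma(X)$ be the Schur complement of the upper block. Block elimination uses matrices of the form $1+O(|X|)$, so
$$\varsigma_{V_n+1}=\|\Sigma(X)\|\,(1+O(|X|)).\tag{5.3}$$
Near $X=0$, the entries of $\Sigma$ generate $I_{V_n+1}(T)$. We claim that $\Sigma$ vanishes to order exactly $e$.

*The case $n<N+K$.* The map $S\mapsto R$ is a local analytic isomorphism, and $R$ has rank two at $S=C$. At a matrix of rank two, the ideal of $k\times k$ minors vanishes to order exactly $k-2$. By (5.1), the order is $N+K-n$.

*The case $n\ge N+K$.* The linear term of $\Sigma$ is the derivative $dT_C(X)$ restricted to the two kernels of $T(C)$. This derivative is invariant under $SU(N)\times SU(K)$. By (2.4), the linear term is therefore nonzero exactly when the bilinear form
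$$\Omega_n(X)=dT_C(X)\big(\mathsf E^{K+1}\,\cdot\,,\ \widetilde{\mathsf E}^{N+1}\,\cdot\,\big)$$
is nonzero. This form is rational in the points. We show by induction that it does not vanish identically, starting from the case $n=N+K-1$ just treated.

Let $X$ have zero last row and column, and let $X'$ be its remaining block. As $y_n\to z_n$, only the Wick terms with $\sigma(n)=n$ are singular. They contain the invariant contraction $\mathrm{ev}$ of the last probe with the last insertion. At $y_n=z_n$, this contraction annihilates the last pair's contribution to $\mathsf E$ and to $\widetilde{\mathsf E}$. Therefore
$$\lim_{y_n\to z_n}(y_n-z_n)\,\Omega_n(X)=\Omega_{n-1}(X')\otimes\mathrm{ev}.$$
This completes the induction and proves the claim for almost every configuration.

We now have $\Sigma(X)=\Sigma_e(X)+O(|X|^{e+1})$, where $\Sigma_e$ is a nonzero homogeneous matrix polynomial of degree $e$. By Proposition C.1, $X/\delta$ converges in distribution to a matrix $Y$ that has a density. This gives (a), and (5.3) gives
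$$\varsigma_{V_n+1}/\delta^{\,e}\Longrightarrow\|\Sigma_e(Y)\|.$$
The zero set of $\Sigma_e$ has measure zero, so the limit is almost surely positive. $\square$

For $\epsilon\propto L^{-1/4}$, the largest extra channel has amplitude of order $L^{-e/4}$. At $n=K+1$ the exponent is $e=N-1$. For $N\ge3$, this first violation of the fusion rules by elementary fields is thus parametrically smaller than the error in the kernel.

## 6 Discussion and outlook

We have used the rank between row and column indices to follow level–rank duality away from the continuum. With at most two probes, a sample of the network is a continuum correlator at displaced points, and the duality is exact. Beyond that range, the Verlinde formula forces the kernel to be of Cauchy type. Elementary correlators of sufficiently wide networks have every channel permitted by global symmetry, and the level appears as a gap in their singular values.

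The results have definite limits. Theorem 3.1 concerns individual samples, and an average over displaced points need not preserve the rank. Theorem 4.1 assumes $L\ge n$. Some condition on the width is necessary, because the correlator vanishes for $n>2LNK$, but we have not found the smallest sufficient width. Theorem 5.2 gives the order of the largest extra singular value and only an upper bound for the others.

Two questions seem particularly natural. First, Theorem 3.5 and Proposition 5.1 show that the Verlinde number is a minimum in two families of correlators. We do not know whether $r(S)\ge V$ holds for all readouts whenever the minors of $S$ are nonzero. Such an inequality would be a non-Abelian analogue of Castelnuovo's bound for points in general position. Second, the generic channel number equals the Verlinde number for two probes and the classical number for elementary fields. A formula for arbitrary diagrams would have to interpolate between them.

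## A Nondegeneracy of sampled kernels

*Proof of Lemma 2.3(a).* Multiply each $3\times3$ minor of $R$ by the corresponding nine entries of $S$. All the quantities in question are then polynomials in $S$. They are real analytic on the connected frequency space $(\mathbb C\setminus0)^L$. The frequency law has a density, so it suffices to show that none vanishes identically.

Set every frequency equal to $W$. Then $S_{ai}$ is a common nonzero multiple of $\sin(\xi_a-\chi_i)$, where $\xi_a=\vartheta_W(y_a)$ and $\chi_i=\vartheta_W(z_i)$. The $2\times2$ minors of this sine matrix are $\sin(\xi_a-\xi_b)\sin(\chi_i-\chi_j)$. The trigonometric Cauchy identity gives
$$\det\frac1{\sin(\xi_a-\chi_i)}=\frac{\prod_{a<b}\sin(\xi_a-\xi_b)\prod_{i<j}\sin(\chi_j-\chi_i)}{\prod_{a,i}\sin(\xi_a-\chi_i)} .$$
The points are distinct, so all these sines are nonzero for generic $W$. $\square$

*Proof of Lemma 2.3(b).* Put $\beta_{ak}=e^{i\vartheta_{W_k}(y_a)}$ and $\gamma_{jk}=e^{i\vartheta_{W_k}(z_j)}$. Then
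$$S_{aj}=\sum_{k=1}^Lc_k\big(\beta_{ak}\gamma_{jk}^{-1}-\beta_{ak}^{-1}\gamma_{jk}\big),\qquad c_k\ne0 .$$
Regard $P(S)$ as a Laurent polynomial in independent variables $\beta,\gamma$. Its part of degree $\deg P$ in $\beta$ is $P\big(\sum_kc_k\beta_{ak}\gamma_{jk}^{-1}\big)$. This part is nonzero, because for $L\ge q$ every $q\times m$ matrix is a product of a $q\times L$ and an $L\times m$ matrix.

Almost surely the $W_k$ are linearly independent over $\mathbb Z$. Distinct Laurent monomials are then distinct plane waves in the insertion points, and are linearly independent. Hence $P(S)$ is a nonzero real-analytic function of the points. $\square$

## B Ensemble weights at imaginary dilation

**Proposition B.1.** *Let $d_1,\dots,d_n$ be nonzero and pairwise nonparallel, and let $n\le L\le\infty$. The entire function*
$$w(\tau)=\mathbb E\prod_{a=1}^n\Big[\frac1L\sum_k2Zp_k^{-2\alpha}W_k\sin\big(\tau\,\vartheta_{W_k}(d_a)\big)\Big],$$
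*understood as a limit when $L=\infty$, satisfies $\log|w(it)|=2p_+t\sum_a|d_a|+o(t)$ as $t\to+\infty$.*

*Proof.* Group the terms according to which neuron indices coincide. This gives a sum over set partitions $\pi$ of $\{1,\dots,n\}$,
$$w(\tau)=\sum_\pi\frac{L(L-1)\cdots(L-|\pi|+1)}{L^n}\prod_{B\in\pi}m_B(\tau),$$
where $m_B$ is the one-neuron expectation of the factors indexed by $B$.

For a singleton, analytic continuation of (2.2) gives
$$|m_{\{a\}}(it)|=2\int_{p_-}^{p_+}e^{-\epsilon p}\,\mathrm I_1(2pt|d_a|)\,dp=e^{2p_+t|d_a|+o(t)},$$
where $\mathrm I_1$ is the modified Bessel function.

For a larger block, expand the sines in exponentials and use $|\vartheta_W(d)|\le2p_+|d|$. We obtain
$$|m_B(it)|\le\text{const}\cdot\exp\Big(2p_+t\max_\pm\Big|\sum_{a\in B}\pm d_a\Big|\Big).$$
The vectors are not parallel, so the maximum is strictly less than $\sum_{a\in B}|d_a|$. The partition into singletons therefore dominates exponentially. Its coefficient is positive for $L\ge n$, and it is the only term at $L=\infty$. $\square$

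## C Pointwise fluctuations of the kernel

**Proposition C.1.** *Suppose the separations $d_{ai}=y_a-z_i$ are nonzero and distinct up to sign. In the limit (5.2), jointly in $a$ and $i$,*
$$\frac{S_{ai}-C_{ai}}{\delta}\Longrightarrow\kappa\,G_{ai}-\frac{\omega}{2d_{ai}|d_{ai}|},\qquad\kappa^2=2\Gamma(2\alpha)\Gamma(2-2\alpha),$$
*where the $G_{ai}$ are independent standard complex Gaussians.*

*Proof.* The conditions (5.2) imply $\epsilon\to0$ and $L\to\infty$. On this path $Z=\Gamma(2\alpha)\epsilon^{-2\alpha}$, and $x=\epsilon p$ has the Gamma law of shape $2\alpha$. Thus
$$\epsilon\,s_W(d)=2\Gamma(2\alpha)\,x^{1-2\alpha}e^{i\varphi}\sin\big(\vartheta_{xe^{i\varphi}}(d)/\epsilon\big).$$
Its modulus is bounded by a variable that does not depend on $\epsilon$ and has second moment $2\kappa^2$. The Lindeberg condition follows.

To find the covariances, write each product of two sines as a difference of cosines. By the Riemann–Lebesgue lemma in the variable $xe^{i\varphi}$, every term with a nonzero argument $d\pm d'$ tends to zero. For $d=d'$, the constant term contributes $\kappa^2$ to the Hermitian covariance. It contributes nothing to the bilinear covariance, because $e^{2i\varphi}$ averages to zero.

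Evaluating (2.2) on this path gives
$$\mathbb E\,s_W(d)=\frac1d\Big(1-\frac{\epsilon}{\sqrt{\epsilon^2+4|d|^2}}\Big).$$
In particular, the mean of $\epsilon s_W$ tends to zero. The multivariate central limit theorem yields $(S-\mathbb ES)/\delta\Rightarrow\kappa G$. The same formula gives $(\mathbb ES_{ai}-C_{ai})/\delta\to-\omega/(2d_{ai}|d_{ai}|)$. $\square$

## References

1. E. Verlinde, *Fusion rules and modular transformations in 2D conformal field theory*, Nucl. Phys. B 300 (1988) 360.
2. A. Tsuchiya, K. Ueno and Y. Yamada, *Conformal field theory on universal family of stable curves with gauge symmetries*, Adv. Stud. Pure Math. 19 (1989) 459.
3. J. Halverson, A. Maiti and K. Stoner, *Neural networks and quantum field theory*, arXiv:2008.08601.
4. S. Frank, J. Halverson, A. Maiti and F. Ruehle, *Fermions and supersymmetry in neural network field theories*, arXiv:2511.16741.
5. B. Robinson, *Virasoro symmetry in neural network field theories*, arXiv:2512.24420.
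6. P. Capuozzo, B. Robinson and B. Suzzoni, *Learning from duality in neural network field theories*, arXiv:2611.21503.
7. Z. Zhang, *Optimal architecture and fundamental bounds in neural network field theory*, arXiv:2604.27050.
8. C. Ferko and A. Mutchler, *Neural network field theory at finite width*, arXiv:2608.21588.
9. T. R. Harvey, *What neural network field theory can and cannot realise on a computer*, arXiv:2608.21523.
10. T. Nakanishi and A. Tsuchiya, *Level-rank duality of WZW models in conformal field theory*, Commun. Math. Phys. 144 (1992) 351.
11. R. Oudompheng, *Rank-level duality for conformal blocks of the linear group*, J. Algebraic Geom. 20 (2011) 559, arXiv:0805.1738.
12. P. Belkale, *The strange duality conjecture for generic curves*, J. Amer. Math. Soc. 21 (2008) 235.
13. A. Marian and D. Oprea, *The level-rank duality for non-abelian theta functions*, Invent. Math. 168 (2007) 225.
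14. R. M. Roth and A. Lempel, *On MDS codes via Cauchy matrices*, IEEE Trans. Inform. Theory 35 (1989) 1314.
15. J. M. Landsberg, *On an unusual conjecture of Kontsevich and variants of Castelnuovo's lemma*, arXiv:alg-geom/9604023.
16. A. Caminata, N. Giansiracusa, H.-B. Moon and L. Schaffler, *Equations for point configurations to lie on a rational normal curve*, arXiv:1711.06286.
17. N. Giansiracusa, *Conformal blocks and rational normal curves*, arXiv:1012.4835.
18. B. Sturmfels and Z. Xu, *Sagbi bases of Cox–Nagata rings*, arXiv:0803.0892.
19. J. Baik and E. M. Rains, *Algebraic aspects of increasing subsequences*, arXiv:math/9905083.
20. B. Feigin, V. Schechtman and A. Varchenko, *On algebraic equations satisfied by hypergeometric correlators in WZW models I, II*, Commun. Math. Phys. 163 (1994) 173; 170 (1995) 219.
21. A. Beauville, *Conformal blocks, fusion rules and the Verlinde formula*, arXiv:alg-geom/9405001.
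22. G. E. Andrews, C. Krattenthaler, L. Orsina and P. Papi, *ad-nilpotent $\mathfrak b$-ideals in $sl(n)$ having a fixed class of nilpotence: combinatorics and enumeration*, Trans. Amer. Math. Soc. 354 (2002) 3835.
23. D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer (1995).
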